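# Horizon-Free PrefixRL: Tight $1/\varepsilon$ Sample Complexity for RL from Off-Policy Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

PrefixRL (Setlur et al., 2026) trains a language model on hard problems by completing prefixes of logged correct traces. Its main theorem bounds the suboptimality after $T$ updates with $N$ episodes each by $\tilde O(\sqrt{K/T}+\sqrt{\log|\mathcal F|/N})$. Here $K$ is the KL divergence from the traces to the base model, and $\mathcal F$ is the critic class. We show that this statement omits a dependence on the horizon $H$ that its algorithm cannot avoid. We then modify the algorithm and prove the bound $O(K/T+\log|\mathcal F|/N)$. It is free of $H$, tolerates misspecified critics, and competes with the traces even when some are wrong. With correct traces and a restart scheme, $\tilde O((1+K)\log|\mathcal F|/\varepsilon)$ episodes suffice for error $\varepsilon$, against $\tilde O(H^3K\log|\mathcal F|/\varepsilon^4)$ from the corrected earlier analysis. A lower bound for learners driven by a regression oracle matches ours in $K$, $\log|\mathcal F|$ and $\varepsilon$ simultaneously, up to logarithms. The main tool is a token-level update that carries the critic's accumulated Bellman residual forward, so that it telescopes exactly for every critic.

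## 1 Introduction

On a hard reasoning problem, a language model almost never samples a correct response, so reinforcement learning (RL) has little to reinforce. Setlur et al. (2026) address this by starting rollouts partway through a correct trace found earlier. Their Theorem 3.3 analyzes a natural policy gradient (NPG) version of the method. We ask how many episodes such a method really needs.

Two features of that analysis are costly. Both error terms decay at a square-root rate, which gives a total cost of order $\varepsilon^{-4}$. The critic's error is also paid once per token, and reasoning traces are thousands of tokens long.

**Both error terms can be squared, with no horizon factor.** Our algorithm, PrefixRL-TD, keeps the loop of sampling prefixed episodes, fitting a critic, and taking a mirror-ascent step at each state. It changes the choice of prefix, the critic loss and the step. The token-level steps then multiply out to one bounded reweighting of whole responses, and the horizon never enters the analysis (Theorem 3.2).

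**The total cost is linear in $1/\varepsilon$, and this is tight.** A restart scheme saves a further factor $1/\varepsilon$ (Theorem 3.3). No learner that reweights the base model by critics from a worst-case regression oracle does better, up to logarithms (Theorem 4.2). The table omits constants and logarithmic factors, and takes $K\ge1$.

| Result | Suboptimality | Episodes for error $\varepsilon$ |
|---|---|---|
| Setlur et al., as stated | $\sqrt{K/T}+\sqrt{\log\lvert\mathcal F\rvert/N}$ | $K\log\lvert\mathcal F\rvert/\varepsilon^4$ |
| Setlur et al., horizon restored | $\sqrt{HK/T}+H\sqrt{\log\lvert\mathcal F\rvert/N}$ | $H^3K\log\lvert\mathcal F\rvert/\varepsilon^4$ |
| Theorem 3.2 | $K/T+\log\lvert\mathcal F\rvert/N$ | $K\log\lvert\mathcal F\rvert/\varepsilon^2$ |
| Theorem 3.3 (restarts) | | $K\log\lvert\mathcal F\rvert/\varepsilon$ |
| Theorem 4.2 (lower bound) | | $K\log\lvert\mathcal F\rvert/\varepsilon$ |

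**One fixed prefix per problem also suffices.** The earlier theory samples from every prefix of each trace, while the experiments fix a few in advance. Proposition 3.4 gives a horizon-free guarantee with a single fixed prefix.

## 2 Preliminaries

**Setup.** Problems $x$ are drawn from a discrete distribution $\rho$. A response is $y\in\mathcal A^H$ for a finite vocabulary $\mathcal A$. Its states are $s_h=(x,y_{1:h})$ for $0\le h\le H$, and its reward is $r(x,y)\in\{0,1\}$.

For a policy $\pi$, let $V^\pi(s)$ be the success probability from $s$, and $Q^\pi(s,a)$ the success probability after appending $a$. Write $J_x(\pi)=V^\pi(s_0)$ and $J(\pi)=\mathbb E_xJ_x(\pi)$. A mixture of policies draws one component per response. The base policy is $\pi^0$, and logarithms are natural.

The critic class $\mathcal F$ is a finite set of functions $f(s,a)\in[0,1]$. We write $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$.

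**Off-policy traces.** Each problem has a logged trace $y^x$, and $\mu$ is a policy that emits it. Divergences are taken over whole responses and averaged over $\rho$. As in Setlur et al. (2026), we set
$$k(x)=-\log\pi^0(y^x\mid x),\qquad K=\mathrm{KL}(\mu\|\pi^0)=\mathbb E_x\,k(x).$$

**Episodes.** An episode draws a problem, cuts its trace after some $h\in\{0,\dots,H\}$ tokens, completes the response with a policy, and observes the reward. We call the prefix together with its completion the *transcript*. Every episode counts as one sample, even if its completion is empty.

**The earlier guarantee.** PrefixRL-NPG cuts at a uniform position and keeps one more trace token with probability $1/2$. It fits $\hat Q$ to the observed rewards by least squares, and updates $\pi\leftarrow\pi e^{\eta\hat Q}$ with normalization at each state. For correct traces and realizable $Q$-functions, Theorem 3.3 of Setlur et al. states that, with probability $1-\delta$,
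$$1-J(\bar\pi_T)\le O\Big(\sqrt{K/T}+\sqrt{\log(T|\mathcal F|/\delta)/N}\Big).\tag{2.1}$$
The proof uses the performance difference lemma with a normalized state distribution and omits the accompanying factor $H$. Restoring it gives the second row of the table, since the per-state divergence is $K/H$. Proposition 4.1 shows that (2.1) fails for that algorithm with an absolute constant.

## 3 PrefixRL-TD: Token Updates That Telescope for Every Critic

With an exact critic, multiplying each next-token probability by $(1+Q^\pi(s,a))/(1+V^\pi(s))$ multiplies the probability of a response by $(1+r)/(1+V^\pi(s_0))$. Adjacent factors cancel, and the odds of success double. With an inexact critic the cancellation fails at every token. We restore it by carrying the mismatch forward.

**The critic loss.** Given $\pi$, $f$ and a transcript $y$, define the accumulated temporal-difference (TD) residual
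$$\Delta_0=0,\qquad \Delta_h=\sum_{j=1}^h\big[f(s_{j-1},y_j)-f(s_j,\pi)\big],$$
with the convention $f(s_H,\pi)=r(x,y)$. For $h<H$, the residual $\Delta_h$ depends only on $s_h$ and does not involve the reward. The loss is
$$\ell_\pi(f;x,y)=\min\Big\{1,\ \max_{h\le H}|\Delta_h|\Big\}.\tag{3.1}$$
Transitions are deterministic, so $Q^\pi$ has zero loss on every transcript, whichever policy produced it.

**The policy update.** Call a nonterminal state $s_h$ *live* if $|\Delta_j|\le1/2$ for all $j\le h$. Set
$$\pi^+(a\mid s_h)=\begin{cases}\pi(a\mid s_h)\,\dfrac{1+\Delta_h+f(s_h,a)}{1+\Delta_h+f(s_h,\pi)}&\text{if $s_h$ is live},\\[2mm] \pi(a\mid s_h)&\text{otherwise.}\end{cases}\tag{3.2}$$
At a live state the numerators are positive and the denominator is their $\pi$-average, so $\pi^+$ is a policy. There, (3.2) is a KL mirror-ascent step with gain $\log(1+\Delta_h+f(s_h,\cdot))$.

**Algorithm 1 (PrefixRL-TD).** For $t=1,\dots,T$:

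1. Collect $N$ independent episodes, completed by $\pi^{t-1}$. With probability $1/2$, use the empty prefix. Otherwise use the shortest prefix from which $\pi^{t-1}$ reproduces the rest of the trace with probability at least $1/2$. The full trace always qualifies.
2. Let $f_t\in\mathcal F$ be any minimizer of the total loss $\ell_{\pi^{t-1}}$ on the $N$ transcripts.
3. Obtain $\pi^t$ from $\pi^{t-1}$ and $f_t$ by (3.2).

Return the uniform mixture $\bar\pi_T$ of $\pi^1,\dots,\pi^T$.

The critic loss reads the prefix tokens, but the policy is changed only through the critics. As with NPG, generating a token from $\pi^t$ takes one evaluation of $\pi^0$ and of each past critic at the current state. The only addition is one running sum per critic.

> **Takeaway: carrying the residual forward prevents errors from compounding.** For every critic, (3.2) changes the probability of an entire response by a factor in $[1/4,5/2]$. Where the loss is small, the update is close to the ideal reweighting by $1+r$ (Lemma A.1).

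### 3.1 Fast-Rate and Sample-Complexity Guarantees

Let $P_t(\cdot\mid x)$ be the law of a transcript in iteration $t$.

**Assumption 3.1 (Approximate realizability on sampled transcripts).** In every iteration, some $f\in\mathcal F$ satisfies $\mathbb E_{x}\mathbb E_{y\sim P_t}\,\ell_{\pi^{t-1}}(f;x,y)\le\zeta$.

The earlier proof requires $Q^\pi\in\mathcal F$ for the policies its algorithm runs. The same requirement for our algorithm gives $\zeta=0$. If $\mathcal F$ only approximates these functions within $\xi$ in sup norm, we may take $\zeta=2H\xi$, so infinite classes can be handled by covering.

**Fast rates hold against any covered comparator.** Say that the sampler *$\kappa$-covers* a policy $\nu$ if
$$P_t(y\mid x)\ge\kappa^{-1}\max\{\pi^{t-1}(y\mid x),\ \nu(y\mid x)\}\qquad\text{for all }t,x,y.$$
The sampler in Algorithm 1 $4$-covers $\mu$.

**Theorem 3.2 (Horizon-free fast rate).** *Run Algorithm 1 with any sampler that $\kappa$-covers $\nu$. Under Assumption 3.1, with probability at least $1-\delta$,*
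$$J(\nu)-J(\bar\pi_T)\le\frac{\mathrm{KL}(\nu\|\pi^0)}{T\log2}+64\kappa\left(\zeta+\frac{\log|\mathcal F|}{N}+\frac{\log(1/\delta)}{NT}\right).$$
*In particular, if the traces are correct and $\zeta=0$, Algorithm 1 satisfies*
$$\max_\pi J(\pi)-J(\bar\pi_T)\le O\left(\frac KT+\frac{\log(|\mathcal F|/\delta)}N\right).$$

The constants are absolute. The comparator need not be optimal, deterministic, or a member of a small class. Since $\rho$ is arbitrary and accessed only through samples, the bound also covers problems not seen in training.

**Restarts reduce the total cost to order $1/\varepsilon$.** In Theorem 3.2, both $T$ and $N$ grow as $1/\varepsilon$. To avoid this, we group problems by $k(x)$ and run Algorithm 1 on each group only until most of its problems reach success probability $1/2$. We then mix the resulting policies and continue for a few iterations without prefixes.

The scheme needs $K$, the group masses, and the ability to sample from each group. On a given dataset, one scoring pass of $\pi^0$ over the traces provides these without generation. Appendix A.2 gives the parameters.

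**Theorem 3.3 (Sample complexity with restarts).** *Suppose the traces are correct, $K<\infty$, and Assumption 3.1 holds in every run of the restart scheme. Let $\varepsilon,\delta\in(0,1)$ and $L=\lceil\log_2(8(1+K)/\varepsilon)\rceil$. The scheme uses*
$$O\left(\frac{(K+L^2)\,L\,\log(L|\mathcal F|/\delta)}{\varepsilon}\right)=\tilde O\left(\frac{(1+K)\log(|\mathcal F|/\delta)}{\varepsilon}\right)$$
*episodes. With probability at least $1-\delta$, its output satisfies $1-J(\hat\pi)\le\varepsilon+O(L^2\zeta)$.*

**A fixed prefix transfers to the original problem.** The next result uses only on-policy completions of the original problem and of one prefixed version. The rest of the trace is never read.

**Proposition 3.4 (One prefix per problem).** *Fix a prefix state $z_x$ for each problem, with $V^{\pi^0}(z_x)\ge\alpha$ for some $\alpha\in(0,1/2]$. Let $K_{\rm pre}=\mathbb E_x[-\log\pi^0(z_x\mid x)]$. In step 1 of Algorithm 1, use the empty prefix or $z_x$ with equal probability. Under Assumption 3.1, with probability at least $1-\delta$,*
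$$1-J(\bar\pi_T)\le O\left(\frac{K_{\rm pre}+\log(1/\alpha)}{T}+\frac T\alpha\Big(\zeta+\frac{\log(|\mathcal F|/\delta)}N\Big)\right).$$

For $\zeta=0$ this costs order $\varepsilon^{-3}$ episodes. We do not claim that this rate is optimal.

## 4 The New Rate Is Tight for Regression-Based Learners

In each hard instance below, the traces are correct and $\mathcal F$ contains $Q^\pi$ for every policy $\pi$.

### 4.1 The Original Algorithm Must Pay for the Horizon

**Proposition 4.1.** *For every $N$, $T$, step size, and $H\ge2NT$, there is an instance with $K=\log2$ and $|\mathcal F|=2$ on which PrefixRL-NPG has suboptimality at least $1/2$ with probability at least $1/4$. This holds when regression ties are broken uniformly at random.*

Taking $N=T$ large and $\delta=1/5$ contradicts (2.1). A horizon-free theorem therefore requires a change of algorithm.

### 4.2 The Product $K\log|\mathcal F|/\varepsilon$ Is Necessary

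A *regression learner* obeys three rules.

1. Each episode uses a fresh problem from $\rho$, possibly conditioned on the value of $k(x)$. Prefixes may be chosen adaptively.
2. Critics come from an oracle, which may be called any number of times on any subset of past episodes. It returns an arbitrary minimizer of the squared reward-prediction error or of (3.1).
3. For every policy that is run or returned, $\pi(a\mid s)/\pi^0(a\mid s)$ depends on $a$ only through the values $f(s,a)$ of the critics received so far.

This class includes PrefixRL-NPG, Algorithm 1 and the restart scheme, with any step sizes and with replay of old data. Both (2.1) and our upper bounds allow arbitrary minimizers.

**Theorem 4.2 (Matching lower bound).** *Let $m\ge2$, $d\ge1$ and $H\ge1$ be integers, and let $0<\varepsilon\le1/4$. There are an instance with $K=m\log2$ and $|\mathcal F|=m^d$, and a valid oracle, such that every regression learner that is $\varepsilon$-optimal with probability at least $1/2$ after $n$ episodes has*
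$$n\ge\frac{(m-1)d}{32\varepsilon}=\Omega\left(\frac{K\log|\mathcal F|}{\varepsilon\log(2+K)}\right).$$

### 4.3 Voting over the Whole Class Can Remove the Factor $K$

The dependence on $\log|\mathcal F|/\varepsilon$ is unavoidable for any learner. The factor $K$ can be removed by enumerating $\mathcal F$, if realizability extends to all deterministic policies.

**Proposition 4.3 (Unrestricted learners).** *Consider learners that see traces only through episodes on fresh problems.*

1. *Let $d,H\ge1$, $\varepsilon\le1/16$ and $\delta<1/4$. There is a family of instances with $K=\log2$ and $|\mathcal F|=2^d$ on which $\varepsilon$-optimality with probability $1-\delta$ requires $\Omega(\log(|\mathcal F|/\delta)/\varepsilon)$ episodes.*
2. *Suppose the traces are correct, and the $Q$-function of every deterministic policy is at sup-norm distance less than $1/2$ from $\mathcal F$. Then a token-by-token voting rule has, after $n$ episodes and with probability at least $1-\delta$, suboptimality at most $2(\log_2|\mathcal F|+\log(1/\delta))/n$.*

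> **Takeaway: the sample complexity is determined up to logarithms.** For $K\ge1$ and $\zeta=0$, regression learners need $\tilde\Theta(K\log|\mathcal F|/\varepsilon)$ episodes, however long the responses are.

## 5 Related Work and Discussion

**Resets and hybrid data.** The closest work is Setlur et al. (2026), whose proof adapts that of Chang et al. (2024). Learning from a favorable restart distribution goes back to Kakade and Langford (2002). Fitting a critic on both logged and on-policy data is the idea of hybrid RL (Song et al., 2023). Our $1/T$ term uses a device of Agarwal et al. (2021), who bound the log-normalizer of NPG through the next iterate. We apply it once per response, where they apply it at each state.

**Value-guided generation and trajectory residuals.** With an exact critic, (3.2) is a reward-weighted update in the sense of Dayan and Hinton (1997). Its token factorization is the Doob transform used in value-guided decoding (Zhou et al., 2025). Rohatgi et al. (2025) show that value errors can be amplified along a response, and counter this by backtracking.

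Summed Bellman residuals appear as training losses in Nachum et al. (2017), Pan et al. (2022), Yuan et al. (2025) and Song et al. (2026). The guarantee of Yuan et al. has a square-root rate and depends on the horizon and on all-policy concentrability. Our addition is to put the running residual, with a stopping rule, inside the policy update.

**Learning from correct traces.** On a finite dataset, memorizing the traces is trivially optimal. Like the earlier theorem, our main results concern methods that do not imitate them.

Foster et al. (2024) obtain horizon-free rates for behavior cloning when the demonstrator lies in a small class. Joshi et al. (2025) obtain the rate $\log|\mathcal R|/\varepsilon$ for a realizable reward class $\mathcal R$, without reward feedback. The last layer of an exactly realizable critic class is such a class, so the statistical rate in Proposition 4.3 is already attainable by their method. That method treats a whole response as one action and maximizes over responses. Ours decode token by token, and Assumption 3.1 does not require the reward to be realizable.

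For general critic classes, the offline imitation bound of Moulin et al. (2025) scales as $\varepsilon^{-4}$. Viano et al. (2026) obtain $\varepsilon^{-2}$ with interactive expert queries. Both depend on the horizon, and both allow stochastic transitions. Mousavi-Hosseini and Erdogdu (2026) prove $1/\varepsilon$ rates for linear policies with a margin and a unique correct response. With outcome rewards alone, their cost grows with the inverse likelihood of that response, whereas with traces ours grows with its logarithm.

**Limitations.** Our analysis uses deterministic transitions and binary rewards, as in the PrefixRL setting. It assumes that (3.1) can be minimized over $\mathcal F$, which may be harder than least squares. Theorem 4.2 relies on worst-case tie-breaking and on one fresh problem per episode.

## 6 Conclusion

Off-policy prefixes support RL with sample complexity linear in $1/\varepsilon$ and with no explicit dependence on response length. The factor $K\log|\mathcal F|$ is tight for regression learners, up to logarithms. The optimal rate with a single fixed prefix, and the extension to stochastic environments, are left open.

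## A Omitted Proofs

The proofs use three lemmas, which are stated and proved in Appendix A.7. Within a run of Algorithm 1, write
$$\ell_t(x,y)=\ell_{\pi^{t-1}}(f_t;x,y),\qquad e_t(x)=\mathbb E_{y\sim P_t(\cdot\mid x)}\,\ell_t(x,y).$$
Let $M_t$ and $Z_t$ be the quantities of Lemma A.1 for the $t$-th update.

### A.1 Proof of Theorem 3.2

We may assume $\mathrm{KL}(\nu\|\pi^0)<\infty$. Fix $x$ in the support of $\rho$, and let $D_t=\mathrm{KL}(\nu(\cdot\mid x)\|\pi^t(\cdot\mid x))$. Expectations below are over responses to $x$.

**One-step progress.** By Lemma A.1(a), each $D_t$ is finite and
$$D_{t-1}-D_t=\mathbb E_\nu\log M_t-\log Z_t.$$
The divergence of $\pi^t(\cdot\mid x)$ from $\pi^{t-1}(\cdot\mid x)$ is nonnegative, which gives
$$\log Z_t\le\mathbb E_{\pi^t}\log M_t.\tag{A.1}$$
Applying Lemma A.1(b) to both expectations,
$$D_{t-1}-D_t\ge(\log2)\big(J_x(\nu)-J_x(\pi^t)\big)-3\,\mathbb E_\nu\ell_t-3\,\mathbb E_{\pi^t}\ell_t.$$

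**Change of measure.** Coverage gives $\mathbb E_\nu\ell_t\le\kappa e_t(x)$. Since $\pi^t(y\mid x)\le\frac52\pi^{t-1}(y\mid x)$, it also gives $\mathbb E_{\pi^t}\ell_t\le\frac52\kappa e_t(x)$. Sum over $t$, and use $D_T\ge0$ and $10.5/\log2<16$:
$$J_x(\nu)-J_x(\bar\pi_T)\le\frac{D_0}{T\log2}+\frac{16\kappa}T\sum_{t=1}^Te_t(x).\tag{A.2}$$
Averaging over $x$ and applying Lemma A.2 proves the first claim. For the second, take $\nu=\mu$ and $\kappa=4$, and note that $J(\mu)=1$. ∎

### A.2 Proof of Theorem 3.3

**The restart scheme.** Let $\Lambda=\log((L+1)|\mathcal F|/\delta)$, which exceeds $1$. For $j=1,\dots,L$, define
$$X_j=\{x:2^{j-1}\le1+k(x)<2^j\},\qquad p_j=\rho(X_j).$$
Retain the groups with $p_j\ge\varepsilon/(8L)$.

1. For each retained $j$, run Algorithm 1 from $\pi^0$ on $\rho(\cdot\mid X_j)$, with $T_j=6\cdot2^j$ and $N_j=\lceil2^{13}p_jL\Lambda/\varepsilon\rceil$. Call the output $\bar\pi^{(j)}$.
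2. Let $\pi^{\rm mix}$ be the uniform mixture of these outputs. Run Algorithm 1 from $\pi^{\rm mix}$ on $\rho$, using only empty prefixes, with $T'=4L$ and $N'=\lceil2^{13}L^2\Lambda/\varepsilon\rceil$. Return the last iterate $\hat\pi$.

Apply Lemma A.2 to each run with failure probability $\delta/(L+1)$. We work on the event that all these bounds hold.

**Discarded problems.** By Markov's inequality, the problems in no group have mass at most $(1+K)/2^L\le\varepsilon/8$. The groups not retained have total mass at most $\varepsilon/8$. In particular, some group is retained.

**The first stage gives most problems a moderate success rate.** For $x$ in a retained group $X_j$, let $\bar e(x)$ be the average of $e_t(x)$ over run $j$. Inequality (A.2), with $\nu=\mu$, $\kappa=4$ and $D_0=k(x)<2^j$, gives
$$1-J_x(\bar\pi^{(j)})\le\frac1{6\log2}+64\bar e(x)\le\frac14+64\bar e(x).$$
So $J_x(\bar\pi^{(j)})<1/2$ implies $\bar e(x)>1/256$. By Markov's inequality and Lemma A.2, such problems have conditional mass at most $1024(\zeta+\Lambda/N_j)$ in $X_j$.

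Let $G=\{x:J_x(\pi^{\rm mix})\ge1/(2L)\}$. The mixture has at most $L$ components. Summing over retained groups,
$$\rho(G^c)\le\frac\varepsilon4+1024\sum_jp_j\Big(\zeta+\frac\Lambda{N_j}\Big)\le\frac{3\varepsilon}8+1024\zeta.$$

**The second stage amplifies it.** Fix $x\in G$, and let $v_t$ be the success probability on $x$ of the $t$-th iterate of the second stage. By Lemma A.1(c), Lemma A.3 applies with $\beta=1/(2L)$ and $b_t=6e_t(x)$. We have $t_0\le2L$, because $(5/4)^{2L}\ge L$. Therefore
$$1-J_x(\hat\pi)\le(2/3)^{2L}+144L\sum_{t=1}^{4L}e_t(x).$$
Here $(2/3)^{2L}\le2^{-L}\le\varepsilon/8$. Lemma A.2 gives $\mathbb E_x\sum_te_t(x)\le16L(\zeta+\Lambda/N')$. Hence
$$1-J(\hat\pi)\le\frac\varepsilon2+1024\zeta+2304L^2\Big(\zeta+\frac\Lambda{N'}\Big)\le\varepsilon+O(L^2\zeta).$$

**Counting episodes.** For a retained group, the quantity inside the ceiling defining $N_j$ exceeds $1$, so $N_j\le2^{14}p_jL\Lambda/\varepsilon$. Also $\sum_j2^jp_j\le2(1+K)$. The first stage thus uses $O((1+K)L\Lambda/\varepsilon)$ episodes. The second uses $O(L^3\Lambda/\varepsilon)$. ∎

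### A.3 Proof of Proposition 3.4

Assume $K_{\rm pre}<\infty$. Fix $x$, and write $z=z_x$ and $v_t=V^{\pi^t}(z)$. Let $q_t$ be the law of a transcript completed from $z$ by $\pi^{t-1}$. The sampler gives $\mathbb E_{q_t}\ell_t\le2e_t(x)$ and, by Lemma A.1(a), $\mathbb E_{\pi^t}\ell_t\le5e_t(x)$.

**Prefixed accuracy transfers to the original problem.** By Lemma A.1(a,b), Jensen's inequality and (A.1),
$$\log\frac{\pi^t(z\mid x)}{\pi^{t-1}(z\mid x)}=\log\mathbb E_{q_t}M_t-\log Z_t\ge(\log2)\big(v_{t-1}-J_x(\pi^t)\big)-21e_t(x).$$
The left side sums to at most $-\log\pi^0(z\mid x)$, so
$$1-J_x(\bar\pi_T)\le\frac1T\sum_{t=0}^{T-1}(1-v_t)+\frac{-\log\pi^0(z\mid x)+21\sum_te_t(x)}{T\log2}.$$

**Prefixed accuracy is high.** By Lemma A.1(c), Lemma A.3 applies with $\beta=\alpha$ and $b_t=12e_t(x)$. Bounding each term with $t<t_0$ by $1$ gives
$$\frac1T\sum_{t=0}^{T-1}(1-v_t)\le\frac{t_0+3}T+\frac{144}\alpha\sum_te_t(x).$$
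Here $t_0+3=O(\log(1/\alpha))$. Average over $x$ and apply Lemma A.2. ∎

### A.4 Proof of Proposition 4.1

Take one problem, $\mathcal A=\{0,1\}$, reward $r(y)=y_1$, and trace $(1,0,\dots,0)$. The base policy draws a fair first token and then emits zeros, so $K=\log2$.

Let $f(s,a)$ be the first token of the response after appending $a$ to $s$. Then $Q^\pi=f$ for every $\pi$. Let $f'$ equal $1-f$ at the root and $f$ elsewhere, and set $\mathcal F=\{f,f'\}$.

Each regression sample is at the root with probability $1/H$. So with probability at least $1-NT/H\ge1/2$, none is. On this event $f$ and $f'$ always tie, and the fitted critics are independent fair choices between them.

Swapping $f$ and $f'$ in all these choices maps the success probability $p$ of every iterate to $1-p$. Hence $J(\bar\pi_T)$ is conditionally symmetric about $1/2$. It is therefore at most $1/2$ with conditional probability at least $1/2$. ∎

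### A.5 Proof of Theorem 4.2

**The instance.** There are $d$ rare problems of mass $4\varepsilon/d$ each, and one common problem with the remaining mass. Let $\mathcal A=\{0,\dots,m\}$ and $r(x,y)=\mathbf 1\{y_1=m\}$. On every problem, the base policy's first token satisfies
$$\pi^0(y_1\ge j\mid x)=2^{-j}\qquad(0\le j\le m),$$
and its later tokens are zero. The trace is $(m,0,\dots,0)$. Thus $k(x)=m\log2$ everywhere, and conditioning on $k(x)$ has no effect.

For $\theta\in\{1,\dots,m\}^d$, let $f_\theta(s,a)=\mathbf 1\{y_1\ge\theta_x\}$ on rare problem $x$, where $y_1$ is the first token after appending $a$ to $s$. On the common problem, use threshold $m$. These $m^d$ functions form $\mathcal F$, and $Q^\pi=f_{(m,\dots,m)}$ for every $\pi$.

**The oracle.** It returns $f_\theta$, where $\theta_x$ is one more than the largest incorrect first token seen on $x$, or $1$ if none has been seen. This critic equals the observed reward at every step of every past transcript. It has zero loss under both criteria, so it is a valid answer to every call. Each $\theta_x$ is nondecreasing over time.

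**Each episode makes bounded progress.** At the root of a rare problem $x$, all critics returned so far equal $1$ on the tokens $a\ge\theta_x$. By rule 3, any available policy is proportional to $\pi^0$ on those tokens. Thus, when the prefix is empty,
$$\Pr(y_1\ge\theta_x+i)\le2^{-i}\qquad(i\ge0).\tag{A.3}$$
The episode raises $\theta_x$ by at most $(y_1+1-\theta_x)_+$, whose expectation is at most $\sum_{i\ge0}2^{-i}=2$. An episode with a nonempty prefix has $y_1=m$ and leaves $\theta_x$ unchanged. After $n$ episodes, therefore, $\mathbb E[\theta_x-1]\le8n\varepsilon/d$.

**Conclusion.** Let $S$ be the fraction of rare problems that end with $\theta_x=m$. Markov's inequality gives $\mathbb ES\le8n\varepsilon/(d(m-1))$.

By (A.3), the output succeeds with probability at most $1/2$ on each other rare problem. Its suboptimality is thus at least $2\varepsilon(1-S)$, and $\varepsilon$-optimality requires $S\ge1/2$. This event has probability at most $16n\varepsilon/(d(m-1))$. Requiring that probability to be at least $1/2$ gives the claim. ∎

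### A.6 Proof of Proposition 4.3

**Lower bound.** We use the rare-points argument of Ehrenfeucht et al. (1989). Take $d$ rare problems of mass $8\varepsilon/d$ each, with independent fair labels $b_x\in\{0,1\}$. Put the remaining mass on a common problem with label $0$.

Let $r(x,y)=\mathbf 1\{y_1=b_x\}$ and $y^x=(b_x,0,\dots,0)$, and use the base policy of Appendix A.4. The $Q$-function does not depend on the policy. Its $2^d$ possibilities form $\mathcal F$.

Given the learner's observations, the labels of unseen problems remain uniform. Flipping all of them exchanges success and failure on those problems. So with conditional probability at least $1/2$, the suboptimality is at least half the unseen rare mass.

If $n\le d/(32\varepsilon)$, the expected number of rare draws is at most $d/4$. With probability at least $1/2$, the unseen rare mass is then at least $4\varepsilon$. The learner fails with probability at least $1/4>\delta$.

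Also, no rare problem is drawn with probability $(1-8\varepsilon)^n\ge e^{-16\varepsilon n}$, which forces $\delta\ge\frac12e^{-16\varepsilon n}$. A learner that succeeds for every labeling thus needs
$$n\ge\max\Big\{\frac d{32\varepsilon},\ \frac{\log(1/(2\delta))}{16\varepsilon}\Big\}.$$

**Upper bound.** We combine halving (Littlestone, 1988) with an update at the first departure from the trace (Collins and Roark, 2004).

Let $\mu^-$ be a deterministic policy that follows the trace at trace states. Elsewhere, it chooses a token from which an incorrect response is reachable, whenever one exists. Its $Q$-function $g^\star$ is binary. Round every critic to $\{0,1\}$ and let $\mathcal V$ be the resulting class. By hypothesis, $g^\star\in\mathcal V$.

In episode $i$, use the empty prefix and the policy $\pi_i$ that picks a token maximizing $\sum_{g\in\mathcal V}g(s,\cdot)$ at each state. If the response is wrong, let $s$ be the state where it first leaves the trace. Let $a$ be the trace token there and $\hat a$ the chosen token. Keep only those $g\in\mathcal V$ with $(g(s,a),g(s,\hat a))=(1,0)$.

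The function $g^\star$ survives, because the trace is correct and an incorrect response is reachable after $\hat a$. Since $\hat a$ received at least as many votes as $a$, at least as many critics have pattern $(0,1)$ as $(1,0)$. Each failure therefore at least halves $\mathcal V$, and there are at most $\log_2|\mathcal F|$ failures.

Let $I_i$ indicate failure in episode $i$. Its conditional mean is $u_i=1-J(\pi_i)$. By (A.4) below, $\mathbb E\exp\sum_i(u_i/2-I_i)\le1$. With probability at least $1-\delta$, it follows that $\sum_iu_i\le2\log_2|\mathcal F|+2\log(1/\delta)$. Return the uniform mixture of $\pi_1,\dots,\pi_n$. ∎

### A.7 Auxiliary Lemmas

Write $\phi(v)=2v/(1+v)$ for the map that doubles the odds of $v$.

**Lemma A.1 (Exact telescoping).** *Fix any $\pi$, $f$ and $x$. Let $\pi^+$ be given by (3.2), and write $\ell(y)=\ell_\pi(f;x,y)$.*

*(a) There are $M(y)\in[1/2,5/2]$ and $Z\in[1,2]$ such that $\pi^+(y\mid x)=\pi(y\mid x)M(y)/Z$ for all $y$.*

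*(b) For every $y$, both $|M-1-r|$ and $|\log M-r\log2|$ are at most $3\ell$.*

*(c) Let $z$ be a state that $\pi$ reaches with positive probability, and let $q$ be the law of a transcript completed from $z$ by $\pi$. Then $V^{\pi^+}(z)\ge\phi(V^\pi(z))-6\,\mathbb E_q\ell$.*

*Proof.* (a) The live states along $y$ are $s_0,\dots,s_\sigma$ for some $0\le\sigma\le H-1$. By the definition of $\Delta_{h+1}$,
$$1+\Delta_h+f(s_h,y_{h+1})=1+\Delta_{h+1}+f(s_{h+1},\pi).$$
So for $h<\sigma$, the numerator of (3.2) at $s_h$ cancels the denominator at $s_{h+1}$. What remains is $M(y)/Z$, where
$$M(y)=1+\Delta_\sigma+f(s_\sigma,y_{\sigma+1}),\qquad Z=1+f(s_0,\pi).$$
The ranges follow from $|\Delta_\sigma|\le1/2$ and $f\in[0,1]$.

(b) If $\ell\le1/2$, then $\sigma=H-1$ and $M=1+r+\Delta_H$, so $|M-1-r|\le\ell$. The logarithm is $2$-Lipschitz on $[1/2,\infty)$ and $\log(1+r)=r\log2$, which gives the second bound. If $\ell>1/2$, the range of $M$ bounds the two quantities by $3/2$ and $\log4$ respectively. Both are less than $3\ell$.

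(c) Let $v=V^\pi(z)=\mathbb E_qr$. By (a), $V^{\pi^+}(z)=\mathbb E_q[Mr]/\mathbb E_qM$. Also $\mathbb E_q[(1+r)(r-\phi(v))]=2v-(1+v)\phi(v)=0$. Hence
$$V^{\pi^+}(z)-\phi(v)=\frac{\mathbb E_q[(M-1-r)(r-\phi(v))]}{\mathbb E_qM}\ge-6\,\mathbb E_q\ell,$$
using (b), $|r-\phi(v)|\le1$ and $M\ge1/2$. ∎

**Lemma A.2 (Average critic error).** *Under Assumption 3.1, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\mathbb E_xe_t(x)\le4\zeta+\frac{2\log|\mathcal F|}N+\frac{4\log(1/\delta)}{NT}\le4\Big(\zeta+\frac{\log(|\mathcal F|/\delta)}N\Big).$$

*Proof.* For a random variable $X\in[0,1]$ with mean $u$, convexity gives
$$\mathbb Ee^{-X}\le1-(1-e^{-1})u\le e^{-u/2},\qquad\mathbb Ee^X\le1+(e-1)u\le e^{2u}.\tag{A.4}$$
Condition on the history before iteration $t$. Let $u_f$ be the expected loss of $f$, and $S_f$ its total loss on the new batch. Fix $f^\star$ with $u_{f^\star}\le\zeta$, and set
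$$A=\tfrac N2u_{f_t}-S_{f_t},\qquad B=S_{f^\star}-2N\zeta.$$
By (A.4) and independence of the episodes, $\mathbb Ee^A\le\sum_f\mathbb Ee^{Nu_f/2-S_f}\le|\mathcal F|$ and $\mathbb Ee^B\le1$. Since $S_{f_t}\le S_{f^\star}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\exp\big(N(u_{f_t}/4-\zeta)\big)\le\mathbb Ee^{(A+B)/2}\le|\mathcal F|^{1/2}.$$
Now $u_{f_t}=\mathbb E_xe_t(x)$. Iterating this conditional bound over $t$,
$$\mathbb E\exp\Big(N\sum_{t=1}^T\big(\tfrac14\mathbb E_xe_t(x)-\zeta\big)\Big)\le|\mathcal F|^{T/2}.$$
Markov's inequality completes the proof. ∎

**Lemma A.3 (Amplification with errors).** *Let $v_0,\dots,v_T\in[0,1]$ satisfy $v_0\ge\beta$ and $v_t\ge\phi(v_{t-1})-b_t$, where $\beta\in(0,1/2]$ and $b_t\ge0$. Put $B=\sum_tb_t$ and $t_0=\lceil\log_{5/4}(1/(2\beta))\rceil$. Then for $t_0\le t\le T$,*
$$1-v_t\le(2/3)^{t-t_0}+12B/\beta.$$

*Proof.* The claim is trivial if $B>\beta/12$, so assume $B\le\beta/12\le1/24$. If $\beta\le v_{t-1}\le1/2$, then
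$$v_t\ge\tfrac43v_{t-1}-\tfrac1{12}\beta\ge\tfrac54v_{t-1}.$$
If $v_{t-1}\ge1/2$, then
$$1-v_t\le\frac{1-v_{t-1}}{1+v_{t-1}}+b_t\le\tfrac23(1-v_{t-1})+b_t<\tfrac12.$$
So the sequence reaches $1/2$ by time $t_0$ and stays at least $1/2$ afterwards. Unrolling the second recursion from $t_0$ gives $1-v_t\le(2/3)^{t-t_0}+B$, which implies the claim. ∎
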